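# A Duality-Free Proof of the Convexity Condition for the LiMES Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yukawa, Kaneko, Suzuki, and Yamada gave an operator inequality under which the smooth part of their linearly-involved Moreau-enhanced-over-subspace (LiMES) model is convex. For support-function seeds, they also located the set on which the smooth part equals an explicit quadratic, and showed that the inequality is necessary when this set has an interior point. We prove the whole result by expanding one square and testing the resulting maximum along one ray. The argument uses no Moreau decomposition, conjugate calculus, biconjugation, or subdifferential. The explicit thresholds for the four applications of the model follow in a few lines each. In particular, the long block-matrix analysis for stable outlier-robust regression reduces to the computation of one Gram matrix.

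## I. Introduction

This note gives an elementary proof of the main theorem on the LiMES model [1, Proposition 5], with no additional hypothesis. It has two parts. The first concerns the convexity thresholds of two regression problems, and the second concerns the general theorem from which they follow. We start with the existing arguments.

### A. Background

The minimax concave (MC) penalty [2] equals the $\ell_1$ norm minus its Moreau envelope. A penalty of this type is nonconvex, but its sum with a quadratic term can be convex.

Selesnick obtained a sufficient condition for the generalized MC penalty by writing the negative of the envelope as a quadratic plus a maximum of affine functions [3, Theorem 1]. Using the subdifferential of the $\ell_1$ norm, he also found where the envelope is quadratic [3, Proposition 9]. Abe, Yamagishi, and Yamada extended both results to coercive, finite-valued seeds, describing the quadratic region through the minimizers of the conjugate seed. For norms, they proved that the condition is necessary for convexity of the whole cost [4, Proposition 1]. Their assumptions exclude some support functions, including the one behind the hinge loss. Sufficient conditions for non-quadratic fidelity terms appear in [5, Theorem 1] and [6, Proposition 2].

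The theorem of [1] allows affine operators and arbitrary support functions. Its proof passes to the conjugate side, where it is short once four tools are granted:

1. Moreau's decomposition of the squared norm into two envelopes;
2. the formula for the conjugate of a composition with a linear bijection;
3. the convexity of the Moreau envelope of the conjugate seed;
4. biconjugation, which turns that envelope into a squared distance function.

The applications in [1] rest on further material: two lemmas on interiors, duality of norms, and, for robust regression, a factorization criterion for positive semidefinite block matrices.

### B. Contributions — Part I

*(Q1) Can the regression thresholds be read off directly?*

- The necessity of the operator inequality for a norm seed follows from the Cauchy–Schwarz inequality, without dual norms (Corollary 1).
- The threshold for robust regression comes from the largest eigenvalue of one Gram matrix. This replaces the factorization and the singular value decompositions of [1, Appendix B].

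### C. Contributions — Part II

*(Q2) Does the general theorem need the conjugate side at all?*

- We prove all of it without tools 1–4, and without the subdifferentials used in [3] (Proposition 3).
- Sufficiency and necessity both follow from a single identity and the definition of a support function.
- The exact description of the quadratic region needs one more fact, the separation of a point from a closed convex set. We include its three-line proof.

The identity is Selesnick's expansion [3], which appears for more general seeds in [6, Eq. (3.1)], so the sufficiency argument is his. Comparing a linear and a quadratic term along a ray is also a classical device. Our contribution is to show that these two steps deliver the entire theorem, and to shorten the passage to its applications.

### D. Notation and mathematical tools

All spaces are finite-dimensional real Hilbert spaces. The adjoint of a linear operator $M$ is $M^*$, and $Q\succeq O$ means that $Q$ is positive semidefinite. The largest and the smallest positive eigenvalues are written $\lambda_{\max}$ and $\lambda_{\min}^{++}$.

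The class of proper lower semicontinuous convex functions on $\mathcal Z$ is $\Gamma_0(\mathcal Z)$. For $f\in\Gamma_0(\mathcal Z)$ and $\gamma>0$, the Moreau envelope is
$$
{}^\gamma f(y):=\min_{z}\Big[f(z)+\tfrac1{2\gamma}\|y-z\|^2\Big].
$$
This minimum is finite and attained [7, Proposition 12.15], as the definition of the model already presupposes. The conjugate $f^*(z):=\sup_v[\langle z,v\rangle-f(v)]$ appears below only because it occurs in the statement of the theorem. The support function of a nonempty set $C$ is $\sigma_C(v):=\sup_{c\in C}\langle c,v\rangle$.

**Fact 1 (Separation).** *If $C$ is nonempty, closed, and convex, and $z\notin C$, then $\langle z,u\rangle>\sigma_C(u)$ for some $u$.*

*Proof.* We recall the standard argument. Let $p$ be a point of $C$ nearest to $z$, and put $u:=z-p\ne0$. For $c\in C$ and $t\in(0,1]$, we have $\|u-t(c-p)\|^2\ge\|u\|^2$, that is, $2\langle c-p,u\rangle\le t\|c-p\|^2$. Letting $t\downarrow0$ gives $\sigma_C(u)=\langle p,u\rangle=\langle z,u\rangle-\|u\|^2$. ∎

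## II. Two Convexity Thresholds for Linear Regression

Both results of this section are due to [1]. Fix a nonzero matrix $A\in\mathbb R^{m\times n}$, a vector $y\in\mathbb R^m$, and $\mu,\gamma>0$.

### A. Debiased sparse modeling

Let $P$ be the orthogonal projection onto $\operatorname{range}A^\top$. The projective MC penalty is $\|x\|_1-{}^\gamma\|\cdot\|_1(Px)$.

**Proposition 1 ([1, Proposition 2]).** *The function*
$$
x\mapsto\tfrac12\|Ax-y\|_2^2-\mu\,{}^\gamma\|\cdot\|_1(Px)
$$
*is convex if and only if $\mu\le\gamma\lambda_{\min}^{++}(A^\top A)$.*

*Proof.* See Appendix A, which uses Section III-B. ∎

### B. Stable outlier-robust regression

Here the MC function serves as the loss, and a second variable $\varepsilon\in\mathbb R^m$ represents the noise. Let $\sigma_x,\sigma_\varepsilon>0$.

**Proposition 2 ([1, Proposition 3]).** *The function*
$$
(x,\varepsilon)\mapsto\frac{\|x\|_2^2}{2\sigma_x^2}+\frac{\|\varepsilon\|_2^2}{2\sigma_\varepsilon^2}-\mu\,{}^\gamma\|\cdot\|_1(Ax+\varepsilon-y)
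$$
*is convex if and only if $\mu\big(\sigma_\varepsilon^2+\sigma_x^2\lambda_{\max}(A^\top A)\big)\le\gamma$.*

*Proof.* See Appendix B, which uses Section III-B. ∎

## III. LiMES Model: Elementary Proof and Applications

### A. The model

**Definition 1 ([1]).** Let $\mathscr A_1:\mathcal X\to\mathcal Y$ and $\mathscr A_2:\mathcal X\to\mathcal Z$ be affine, with $\mathscr A_ix=M_ix+c_i$. Let $\mathscr L$ and $D$ be linear operators on $\mathcal Z$, with $D$ diagonal and positive definite. Given $\mu>0$ and a seed $\Psi\in\Gamma_0(\mathcal Z)$, the LiMES cost is $J:=F+\mu\Psi\circ\mathscr A_2$. Its smooth part is the real-valued function
$$
F(x):=\tfrac12\|\mathscr A_1x\|^2-\mu\min_{v\in\mathcal Z}\Big[\Psi(v)+\tfrac12\|D(\mathscr L\mathscr A_2x-v)\|^2\Big].\tag{1}
$$

We abbreviate
$$
q(x):=\tfrac12\|\mathscr A_1x\|^2-\tfrac\mu2\|D\mathscr L\mathscr A_2x\|^2,\qquad w(x):=D^2\mathscr L\mathscr A_2x.
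$$
The map $w$ is affine. The quadratic $q$ has a constant Hessian $Q$, and the condition of [1] is
$$
(\spadesuit)\qquad Q=M_1^*M_1-\mu M_2^*\mathscr L^*D^2\mathscr LM_2\succeq O.
$$

### B. Convexity condition for the smooth part

**Proposition 3 (Main theorem; [1, Proposition 5]).**

*(a) If $(\spadesuit)$ holds, then $F\in\Gamma_0(\mathcal X)$.*

*(b) Let $\Psi=\sigma_C$, where $C\subset\mathcal Z$ is nonempty, closed, and convex. Put $K_C:=\{x\in\mathcal X: w(x)\in C\}$.*

- *(i) For every $x\in\mathcal X$,*
$$
F(x)=q(x)\iff x\in K_C\iff{}^1(\sigma_C^*\circ D)(D\mathscr L\mathscr A_2x)=0.
$$
- *(ii) If $\operatorname{int}K_C\ne\emptyset$, then $F\in\Gamma_0(\mathcal X)$ if and only if $(\spadesuit)$ holds.*

*Proof.* Expanding the square in (1) gives
$$
F(x)=q(x)+\mu\max_{v\in\operatorname{dom}\Psi}\Big[\langle w(x),v\rangle-\Psi(v)-\tfrac12\|Dv\|^2\Big].\tag{2}
$$

(a) Each bracket is affine in $x$, so the maximum is convex and lower semicontinuous. Under $(\spadesuit)$, so is $q$.

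(b.i) The bracket is zero at $v=0$.

- If $w(x)\in C$, then $\langle w(x),v\rangle\le\sigma_C(v)$ for all $v$. No bracket is positive, so $F(x)=q(x)$.
- If $w(x)\notin C$, Fact 1 gives $u$ with $\delta:=\langle w(x),u\rangle-\sigma_C(u)>0$. At $v=tu$ with $t>0$, the bracket is $t\delta-\frac12t^2\|Du\|^2$. This is positive for small $t$, so $F(x)>q(x)$.

This proves the first equivalence. The same two cases, with the quadratic term omitted, show that $\sigma_C^*$ is zero on $C$ and positive elsewhere. Hence the minimum over $z$ of $\sigma_C^*(Dz)+\frac12\|D\mathscr L\mathscr A_2x-z\|^2$ is zero exactly when both terms vanish at the same $z$, that is, when $w(x)\in C$.

(b.ii) By the first case above, $F=q$ on an open ball. If $F$ is convex, its Hessian $Q$ on that ball is positive semidefinite. The converse is (a). ∎

**Remark 1 (The role of separation).** Parts (a) and (b.ii) do not use Fact 1. Its use in (b.i) cannot be avoided, because (b.i) implies it. Indeed, take $\mathscr A_2=\mathscr L=D=I$. If $\langle z,v\rangle\le\sigma_C(v)$ for all $v$, then (2) gives $F(z)=q(z)$, and (b.i) gives $z\in C$.

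**Remark 2 (Singular weights).** Unlike the proof in [1], the argument never inverts $D$. Let $D$ be any linear operator, replace $D^2$ by $D^*D$, and write infimum and supremum in (1) and (2), so that $F$ may take the value $+\infty$. The first equivalence in (b.i) and all of (b.ii) then hold with the same proof. So does (a), provided that $F$ is finite somewhere.

The next corollary contains [1, Corollary 1]. Its assertion about $J$ is the LiMES counterpart of [4, Proposition 1(b′)].

**Corollary 1.** *Let $\Psi$ be a norm, and suppose that $\mathscr A_2\hat x=0$ for some $\hat x$, as happens when $c_2=0$ or $M_2$ is surjective. Then*
$$
(\spadesuit)\iff F\text{ is convex}\iff J\text{ is convex}.
$$

*Proof.* The forward implications follow from Proposition 3(a) and the convexity of $\Psi\circ\mathscr A_2$.

Choose $r>0$ with $\Psi\ge r\|\cdot\|$. Since $w(\hat x)=0$, we have $\|w(x)\|\le r$ near $\hat x$. There, by the Cauchy–Schwarz inequality, no bracket in (2) is positive, so $F=q$. For every $h\in\mathcal X$ and all small $t\ge0$, it follows that
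$$
J(\hat x+th)=q(\hat x+th)+\mu t\,\Psi(M_2h).
$$
The second derivative in $t$ is $\langle Qh,h\rangle$, so convexity of $J$ forces $(\spadesuit)$. ∎

### C. Stable principal component pursuit

The variable is a matrix $X\in\mathbb R^{2n\times m}$ with upper block $L$ and lower block $S$, and the inner product is the Frobenius one. Put $E:=[I_n\ \ I_n]$. For $Y\in\mathbb R^{n\times m}$ and $\mu_L,\mu_S,\gamma>0$, the model has $\mu=1$ and
$$
\mathscr A_1X=EX-Y,\qquad\mathscr A_2=I,\qquad\mathscr L=\tfrac12E^\top E,
$$
$$
D^2=\gamma^{-1}\operatorname{diag}(\mu_LI_n,\mu_SI_n),\qquad\Psi(X)=\mu_L\|L\|_{\rm nuc}+\mu_S\|S\|_1.
$$

**Proposition 4 ([1, Proposition 6]).** *For these data, $F$ is convex if and only if $\mu_L+\mu_S\le4\gamma$.*

*Proof.* Corollary 1 applies with $\hat x=0$. As in [1], the identity $ED^2E^\top=\gamma^{-1}(\mu_L+\mu_S)I_n$ gives $Q=\big(1-\frac{\mu_L+\mu_S}{4\gamma}\big)E^\top E$. ∎

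### D. Robust classification

Let $M_2\in\mathbb R^{m\times n}$ have rows $y_ia_i^\top$, where $y_i=\pm1$ and $\|a_i\|_2=1$. In LiMES form, the Moreau-enhanced hinge model has
$$
\mathscr A_1=I_n,\quad\mathscr A_2x=M_2x-1_m,\quad\mathscr L=I_m,\quad D=\gamma^{-1/2}I_m,\quad\Psi=\sigma_C,
$$
where $C=[-1,0]^m$ and $1_m$ is the all-ones vector.

**Proposition 5 ([1, Proposition 8]).** *For these data, $F$ is convex if $\mu\lambda_{\max}(M_2^\top M_2)\le\gamma$. The converse holds if $M_2$ is surjective or $\gamma>1$.*

*Proof.* Here $Q=I_n-\mu\gamma^{-1}M_2^\top M_2$, so the stated inequality is $(\spadesuit)$. Under either extra hypothesis, $w(x)=\gamma^{-1}(M_2x-1_m)$ takes a value in $(-1,0)^m$: in the first case $w$ is surjective, and in the second we take $x=0$. By continuity, $\operatorname{int}K_C\ne\emptyset$. Both claims now follow from Proposition 3. ∎

## IV. Concluding Remarks

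The convexity theorem for the LiMES model was derived in full from identity (2). The maximum in that identity is convex, which gives sufficiency. For a support-function seed it vanishes exactly on $K_C$, which gives the quadratic region and, when that region has an interior point, necessity. The thresholds for the four applications then require only elementary eigenvalue computations.

## References

[1] M. Yukawa, H. Kaneko, K. Suzuki, and I. Yamada, "Linearly-involved Moreau-enhanced-over-subspace model: Debiased sparse modeling and stable outlier-robust regression," *IEEE Trans. Signal Process.*, vol. 71, 2023. doi:10.1109/TSP.2023.3263724; arXiv:2201.03235.

[2] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, no. 2, pp. 894–942, 2010.

[3] I. Selesnick, "Sparse regularization via convex analysis," *IEEE Trans. Signal Process.*, vol. 65, no. 17, pp. 4481–4494, 2017. arXiv:1803.06765.

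[4] J. Abe, M. Yamagishi, and I. Yamada, "Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition," *Inverse Problems*, vol. 36, no. 3, 035012, 2020. arXiv:1910.10337.

[5] Y. Zhang and I. Yamada, "A unified framework for solving a general class of nonconvexly regularized convex models," arXiv:2306.14663, 2023.

[6] W. Yata, K. Kume, and I. Yamada, "Linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions," arXiv:2509.03258, 2025.

[7] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

## Appendix A: Proof of Proposition 1

The function is (1) with $\Psi=\|\cdot\|_1$, $\mathscr A_1x=Ax-y$, $\mathscr A_2=I_n$, $\mathscr L=P$, and $D=\gamma^{-1/2}I_n$. By Corollary 1 with $\hat x=0$, it is convex if and only if $Q=A^\top A-\mu\gamma^{-1}P\succeq O$.

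The matrix $Q$ vanishes on $\operatorname{null}A$. On the eigenspace of $A^\top A$ for an eigenvalue $\lambda>0$, it is multiplication by $\lambda-\mu\gamma^{-1}$. Thus $Q\succeq O$ if and only if $\mu\le\gamma\lambda_{\min}^{++}(A^\top A)$. ∎

## Appendix B: Proof of Proposition 2

Put $R:=\operatorname{diag}(\sigma_xI_n,\sigma_\varepsilon I_m)$. The function is (1) with $\Psi=\|\cdot\|_1$, $\mathscr A_1=R^{-1}$, $\mathscr A_2(x,\varepsilon)=Ax+\varepsilon-y$, $\mathscr L=I_m$, and $D=\gamma^{-1/2}I_m$. Since $\mathscr A_2(0,y)=0$, Corollary 1 shows that it is convex if and only if $Q\succeq O$.

With $G:=[\sigma_xA\ \ \sigma_\varepsilon I_m]$, we have $RQR=I-\mu\gamma^{-1}G^\top G$. Hence $Q\succeq O$ if and only if $\mu\lambda_{\max}(G^\top G)\le\gamma$. Finally,
$$
\lambda_{\max}(G^\top G)=\lambda_{\max}(GG^\top)=\lambda_{\max}(\sigma_x^2AA^\top+\sigma_\varepsilon^2I_m)=\sigma_x^2\lambda_{\max}(A^\top A)+\sigma_\varepsilon^2.\qquad∎
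$$
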